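\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{condition}{Condition}
\newcommand{\bF}{\mathbb{F}}
\newcommand{\bX}{{\bf X}}
\newcommand{\cA}{{\cal A}}
\newcommand{\cC}{{\cal C}}
\newcommand{\cL}{{\cal L}}
\newcommand{\cM}{{\cal M}}
\newcommand{\rE}{{\rm E}}
\newcommand{\Tr}{{\rm Tr}\,}

\begin{document}

\title{Equivocation of classically secure hashing: a general lower bound, and a matching attack up to a constant factor in finite von Neumann algebras}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how much secrecy a family of hash functions keeps against a quantum attacker when it is only known to be secure against classical attackers. Suppose that it extracts a key of rate $R$ from every classical source of min-entropy rate $\kappa$, and that the min-entropy rate given the quantum attacker is $\eta>\kappa$. We prove that the equivocation rate is at least $R(\eta-\kappa)$. A one-shot version shows that every classical strong extractor with small error becomes secure against finite-dimensional attackers when its output is shortened suitably by universal$_2$ hashing. For attackers whose observables form a finite von Neumann algebra, possibly of infinite dimension, we prove that the equivocation rate can be as low as $cR\eta$, where $c$ is an absolute constant. In this model, therefore, a classical extractor of optimal rate can leak an arbitrarily large fraction of its key. We do not know whether this attack can be realized in finite dimension.
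\end{abstract}

\section{Introduction}
Privacy amplification turns a partially secret string $A$ into a key by a publicly chosen hash function. The conditional entropy of the key given the attacker's system is called its equivocation \cite{Wyner}. For universal$_2$ hash functions, Renner \cite{Renner} proved security against quantum attackers, and Hayashi \cite{Hayashi} determined the equivocation rate. For a memoryless source, it is the smaller of the key rate and the conditional entropy of the source. This is also the classical answer. R\'enyi versions were obtained in \cite{LYH}.

It is natural to ask how much of this conclusion follows from classical security alone. Gavinsky, Kempe, Kerenidis, Raz and de Wolf \cite{GKKRW} found a classically secure family from which a quantum attacker learns some key bits. That is enough to break the trace norm criterion. Equivocation answers the next question, namely how much of the key is left. If a fixed fraction always survived, then every classical family could be repaired by hashing its output once more, at a fixed cost in rate.

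We answer this question in two steps. First, we show that a part of the key always survives. Its relative size is at least $\eta-\kappa$, the gap between the actual min-entropy rate and the rate needed classically (Theorems \ref{th1} and \ref{th4}). The proof uses no structure of the family, and the classical error need not be exponentially small. A one-shot form (Theorem \ref{th2}) gives a general way to repair a classical extractor (Corollary \ref{cor1}).

Second, we construct an attack under which the surviving fraction is $O(\eta)$ (Theorems \ref{th3} and \ref{th4}). It applies to every subexponential family of linear functions in which sufficiently many members at a time are independent. Examples are the folded Reed--Solomon family, which is classically optimal in rate, and subexponential random samples of Toeplitz matrices. Their worst-case equivocation rate is $O(R\eta)$, whereas universal$_2$ hashing gives $\min\{R,\eta\}$. Note that $R\eta$ is what one gets from a memoryless source by keeping a fraction $R$ of the bits and discarding the rest.

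The attack needs a qualification. The attacker's observables form a finite von Neumann algebra, which we do not show to be finite-dimensional or approximable by matrices. Conditional min-entropy and the leftover hash lemma are established for such systems \cite{BFuS}. Our lower bound holds for them too, so in this model we determine the worst-case equivocation rate up to an absolute factor when $\eta\ge2\kappa$. For finite-dimensional attackers we obtain the lower bound only. An improvement of its order would have to use a property of matrices that fails in some finite von Neumann algebra.

Section \ref{s2} fixes the information quantities. Section \ref{s3} gives the setting and the one-shot theorems. Section \ref{s4} relates them to earlier work, and Section \ref{s5} derives the equivocation rate. The one-shot theorems are proved in the appendices.

\section{Information quantities}\label{s2}
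Logarithms are to base 2. The system $E$ of the attacker, Eve, is a von Neumann algebra $\cM$ with a faithful normal finite trace $\tau$. The usual finite-dimensional case is a matrix algebra with $\tau=\Tr$. A state on a finite set $\cA$ and $E$ is a family $\rho=\{\rho_a\}_{a\in\cA}$ of positive elements of $\cM$ with $\sum_a\tau(\rho_a)=1$. Thus $\tau(\rho_a)$ is the probability of $A=a$. With $\rho^E:=\sum_a\rho_a$, define
\begin{align*}
H(A|E|\rho)&:=-\sum_a\tau(\rho_a\log\rho_a)+\tau(\rho^E\log\rho^E),\\
H_{\min}(A|E|\rho)&:=-\log\sup\Big\{\sum_a\tau(\rho_aM_a)\ \Big|\ M_a\in\cM,\ M_a\ge0,\ \sum_aM_a\le1\Big\}.
\end{align*}
For a function $f$, the state of $f(A)$ and $E$ has the components $\sum_{a:f(a)=y}\rho_a$. We omit $\rho$ when it is clear. For functions $Y,Y'$ of $A$, we use the standard relations \cite{OP,BFuS}
\begin{align}
H(Y|E)\le H(A|E)&\le H(Y|E)+H(A|Y),\label{e1}\\
H(Y,Y'|E)&\le H(Y|E)+H(Y'|E),\label{e2}\\
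H_{\min}(A|E)&\le H(A|E).\label{e3}
\end{align}
For an $m$-bit key $Y$, the difference $m-H(Y|E)$ is the modified mutual information of \cite{Hayashi}, which measures the leaked information. In finite dimension we also use the criterion
$d_1'(Y:E):=\sum_y\|\rho_y-2^{-m}\rho^E\|_1$.

\section{Formulation and one-shot bounds}\label{s3}
Alice and Bob share $A\in\cA=\bF_2^n$. They apply a function $f_{\bX}:\cA\to\bF_2^m$. The seed $\bX$ takes finitely many values, is independent of $A$ and $E$, and is known to Eve. The equivocation is $\rE_{\bX}H(f_{\bX}(A)|E)$. Classical security means that the family is a strong $(k,\epsilon)$-extractor:

\begin{condition}\label{C1}
For every distribution of $A$ with all probabilities at most $2^{-k}$, the total variation distance between $f_{\bX}(A)$ and the uniform distribution, averaged over $\bX$, is at most $\epsilon$.
\end{condition}

Whenever we use this condition, we assume $k<n$ and $2^{-m}<\epsilon<1$, and we put
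\[
r_0:=\Big\lceil\frac{n-k}{m-\log(1/\epsilon)}\Big\rceil .
\]

\begin{thm}\label{th1}
Under Condition \ref{C1}, every state satisfies
\[
\rE_{\bX}H(f_{\bX}(A)|E)\ge\frac{H(A|E)-k-\log(r_0+1)-1}{r_0}-2\epsilon n .
\]
\end{thm}

The next theorem bounds the probability that Eve places the key in a list of size $\ell$. One may think of $T_{x,y}$ as the event that $y$ is on her list when the seed is $x$.

\begin{thm}\label{th2}
Assume Condition \ref{C1} and $H_{\min}(A|E)\ge h$. Let $T_{x,y}\in\cM$ satisfy $0\le T_{x,y}\le1$ and $\sum_yT_{x,y}\le\ell$ for every $x$. Then
\[
\rE_{\bX}\sum_a\tau\big(\rho_aT_{\bX,f_{\bX}(a)}\big)\le(8\epsilon)^{1/4}+\sqrt{2\ell}\;2^{-(h-k)/(4r_0)} .
\]
\end{thm}

\begin{cor}\label{cor1}
Assume Condition \ref{C1}. Let $E$ be finite-dimensional with $H_{\min}(A|E)\ge h$. Let $g_{\bX'}:\bF_2^m\to\bF_2^{m'}$ be universal$_2$ with an independent seed, where
\[
m'\le\frac{h-k}{2r_0}-\frac12\log\frac1\epsilon-1 .
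\]
Then $\rE_{\bX,\bX'}\,d_1'(g_{\bX'}(f_{\bX}(A)):E)\le11\,\epsilon^{1/8}$.
\end{cor}

When $\log(1/\epsilon)\ll m\ll n-k$, this keeps a fraction of about $(h-k)/(2(n-k))$ of the output. The second function reads only the $m$ output bits. Hence a locally computable extractor, as used in the bounded storage model, remains locally computable.

\begin{proof}
Put $\ell=\frac12\sqrt\epsilon\,2^{(h-k)/(2r_0)}\ge2^{m'}$. Fix $x$, and let $\{\omega_y\}$ be the state of $f_x(A)$ and $E$. Let $p_x$ be the maximum of $\sum_y\Tr\omega_yT_y$ subject to $0\le T_y\le1$ and $\sum_yT_y\le\ell$. Theorem \ref{th2} gives $\rE_{\bX}p_{\bX}\le(8^{1/4}+1)\epsilon^{1/4}$. By semidefinite duality there are $\sigma,\Delta_y\ge0$ with
\[
\omega_y\le\sigma+\Delta_y,\qquad \ell\,\Tr\sigma+\sum_y\Tr\Delta_y=p_x .
\]
As in \cite{DR}, put $G_y=\sigma^{1/2}(\sigma+\Delta_y)^{-1/2}$ and $\omega_y'=G_y\omega_yG_y^*\le\sigma$. Since $G_y$ is a contraction,
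\[
{\rm Re}\,\Tr\omega_y(1-G_y)\le\Tr(\sigma+\Delta_y)-\Tr\sigma^{1/2}(\sigma+\Delta_y)^{1/2}\le\Tr\Delta_y .
\]
So $\bigoplus_yG_y$ moves a purification of $\omega$ by at most $\sqrt{2p_x}$, and $\sum_y\|\omega_y-\omega_y'\|_1\le2\sqrt{2p_x}$. For $\omega'$, the leftover hash lemma \cite{Renner} bounds the average of $d_1'$ by $\sqrt{2^{m'}\Tr\sigma}\le\sqrt{p_x}$. The average for $\omega$ is therefore at most $(4\sqrt2+1)\sqrt{p_x}$. Averaging over $x$ proves the claim.
\end{proof}

We now turn to the attack. It concerns linear functions in general position.

\begin{condition}\label{C2}
The functions $f_1,\dots,f_t:\bF_2^n\to\bF_2^m$ are linear, and $\lambda\le t$. There is a subspace $\cA_0$ of codimension $h$ such that, for any $\lambda$ distinct indices, $(f_{x_1},\dots,f_{x_\lambda})$ maps $\cA_0$ onto $\bF_2^{\lambda m}$.
\end{condition}

\begin{thm}\label{th3}
There is an absolute constant $L\ge3$ with the following property. Assume Condition \ref{C2}, and let $C$ be an integer with $2\le C\le1+\lambda/L$. Then there are a finite von Neumann algebra and a state for which $A$ is uniform, $H_{\min}(A|E)\ge h$, and
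\begin{equation}
H(f_x(A)|E)\le\frac{2h}{C+1}+C\log(2t)\qquad\text{for every }x. \label{attack}
\end{equation}
Moreover, for each $x$ there is a function of $A$, whose length in bits is at most the right hand side of (\ref{attack}), that lets Eve recover $f_x(A)$ with certainty.
\end{thm}

\section{Comparison with existing results}\label{s4}
K\"onig and Terhal \cite{KT} showed that strong extractors with one output bit are secure against quantum attackers. Berta, Fawzi and Scholz \cite{BFS} bounded the quantum error of a general strong extractor by $O(\sqrt{2^m\epsilon})$ and by $O(2^{n-k}\epsilon)$, after an increase of $k$ by at most $\log(1/\epsilon)+O(1)$. These bounds need $\epsilon$ to be exponentially small in $m$ or in $n-k$. Theorem \ref{th2} is nontrivial for a small constant $\epsilon$, at the price of protecting only part of the key. It is analogous to the min-entropy sampling theorem of K\"onig and Renner \cite{KR}, with an arbitrary extractor in place of a sampler. Its proof combines the sampling property of extractors \cite{Zuckerman} with a sequential measurement estimate of the kind used in quantum rewinding \cite{Unruh}. Describing $A$ by a short sequence of hash values is also in the spirit of Aaronson's simulation of one-way quantum protocols \cite{Aaronson}.

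At a fixed key rate, the family of \cite{GKKRW} is classically secure for an entropy deficit of $O(\sqrt n)$. An attacker within that deficit cannot change the equivocation rate. Theorem \ref{th3} removes almost all of the equivocation, but it uses a larger class of attackers. It does not conflict with the quantum-proof extractors with short seeds of \cite{DPVR,CW}, because Condition \ref{C2} asks for independence of \emph{every} set of $\lambda$ members.

Eve's algebra comes from a solution group of a linear system in the sense of \cite{CLS}. Small cancellation was used to construct operator solutions of such systems in \cite{SZ}. Here the number of measurement contexts must be a high power of the number of observables, so the contexts overlap heavily. We control the overlaps with the symmetric matrices of Blom's key distribution scheme \cite{Blom}. We then apply a theorem of Clay, Mangahas and Margalit \cite{CMM} on the projection complexes of \cite{BBF}.

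Suppose that the algebra generated by Eve's projections embeds, with its trace, in an ultraproduct of matrix algebras. Then each of her projective measurements lifts to matrices, and formula (\ref{state}) below defines finite-dimensional states with the same min-entropy bound. Their equivocations converge to ours by continuity of $-z\log z$. We do not know whether such an embedding exists, and not every finite von Neumann algebra has one \cite{MIP}.

\section{Equivocation rate}\label{s5}
Fix $0<R\le\kappa<\eta<1$. Consider sequences of families satisfying Condition \ref{C1} with $m/n\to R$, $k/n\to\kappa$ and $\epsilon\to0$, together with states satisfying $H_{\min}(A|E)\ge\eta n$. Define the worst-case equivocation rate
\[
{\cal R}(R,\kappa,\eta):=\inf\ \liminf_{n\to\infty}\frac1n\rE_{\bX}H(f_{\bX}(A)|E),
\]
where the infimum is over all such sequences, with $E$ any finite von Neumann algebra.

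\begin{thm}\label{th4}
With the absolute constant $c=8L$,
\[
R(\eta-\kappa)\le{\cal R}(R,\kappa,\eta)\le cR\eta .
\]
In particular, $\frac12R\eta\le{\cal R}(R,\kappa,\eta)\le cR\eta$ when $\eta\ge2\kappa$.
\end{thm}

For example, take $\kappa=R$, so that the extractor has the optimal classical rate. Let $\eta$ be any fixed multiple of $\kappa$. As $R\to0$, the fraction of the key that leaks in the worst case tends to one.

For the upper bound we use folded Reed--Solomon codes \cite{GR}. Let $q=2^b$, let $\gamma$ generate $\bF_q^\times$, and let $D,N\le q-1$. Identify $\bF_2^{Nb}$ with the polynomials of degree less than $N$ over $\bF_q$. For $0\le x<t:=\lfloor(q-1)/D\rfloor$, put
\[
F_x(a):=\big(a(\gamma^{xD}),a(\gamma^{xD+1}),\dots,a(\gamma^{xD+D-1})\big).
\]
The following lemma is the condenser argument of Guruswami, Umans and Vadhan \cite{GUV}. We include the proof because our blocks of evaluation points are disjoint.

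\begin{lem}\label{L1}
Let $0<\delta<1$, $w:=\lfloor\delta t/(2ND)\rfloor\ge1$ and $\ell:=\delta w^D/2$. Compose $F_{\bX}$, for uniform $\bX$, with an independent universal$_2$ function to $m\le\log(\delta^2\ell)$ bits. The result is a strong $(Db+\log(1/\delta),\,3\delta)$-extractor.
\end{lem}

\begin{proof}
Let all probabilities of $A$ be at most $\delta q^{-D}$. Let $T_x$ be the set of values of $F_x(A)$ with probability above $1/\ell$, so that $|T_x|<\ell$. There are more than $t\ell$ monomials in $Y,Z_1,\dots,Z_D$ of degree at most $\delta t/2$ in $Y$ and less than $w$ in each $Z_i$. Hence a nonzero combination $Q$ of them vanishes at $(\gamma^{xD},z)$ for all $x$ and $z\in T_x$.

Suppose that $F_x(a)\in T_x$ for at least $\delta t$ values of $x$. Then $Q(Y,a(Y),\dots,a(\gamma^{D-1}Y))$ has degree less than $\delta t$ and at least $\delta t$ roots, so it is zero. The polynomial $Y^{q-1}-\gamma$ is irreducible, and $a(\gamma Y)=a(Y)^q$ modulo it \cite{GR}. In the quotient field, $a$ is thus a root of $Q(Y,Z,Z^q,\dots,Z^{q^{D-1}})$. As a polynomial in $Z$, this is nonzero and has degree less than $q^D$, because $w\le q$ and $\delta t/2<q-1$. So there are fewer than $q^D$ such $a$.

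It follows that $\Pr\{F_{\bX}(A)\in T_{\bX}\}\le2\delta$. All remaining output probabilities are at most $1/\ell$. The classical leftover hash lemma bounds their contribution to the distance by $\frac12\sqrt{2^m/\ell}\le\delta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th4}]
For the lower bound, we may enlarge $\epsilon$ so that $\epsilon\ge1/n$. Then $\limsup r_0\le(1-\kappa)/R+1\le1/R$. Theorem \ref{th1} and (\ref{e3}) give the claim.

For the upper bound, put $b=\lfloor\sqrt n\rfloor$, $N=\lfloor n/b\rfloor$, $D=\lceil Rn/b\rceil$ and $\delta=2^{-\sqrt b}$. Ignore the last $n-Nb<b$ input bits. Since $\log w=b-o(b)$, Lemma \ref{L1} gives extractors with vanishing error and with both $m$ and $k$ equal to $Rn+o(n)$. They remain extractors when $k$ is increased to $\kappa n+o(n)$.

If $\eta>1/2$ or $R>1/(4L)$, take $E$ trivial and $A$ uniform on $2^{\lceil\eta n\rceil}$ points. The equivocation rate is then at most $\min\{R,\eta\}\le cR\eta$. In the remaining case, put
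\begin{equation}
\lambda=\Big\lceil\frac1{4R}\Big\rceil,\qquad C=\Big\lfloor\frac1{4LR}\Big\rfloor+1. \label{par}
\end{equation}
Then $2\le C\le1+\lambda/L$ and $\lambda R<1/2\le1-\eta$. Let $\cA_0$ consist of the polynomials of degree less than $N-\lceil\eta n/b\rceil$. This number is at least $\lambda D$ for large $n$. By interpolation, Condition \ref{C2} holds with $h=b\lceil\eta n/b\rceil$. Since $\log t\le b=o(n)$, Theorem \ref{th3} gives
\[
H(F_x(A)|E)\le\frac{2\eta n}{C+1}+o(n)\le8LR\eta\,n+o(n).
\]
By (\ref{e1}), the second hash function cannot increase the equivocation.
\end{proof}

The same attack shows that, in this model, one cannot shorten the seed of Toeplitz hashing by fixing a random subfamily in advance.

\begin{cor}\label{cor2}
Let $R,\eta\in(0,1)$, $m/n\to R$ and $\log t=o(n)$. Draw $t$ independent uniformly random binary $m\times n$ Toeplitz matrices $f_1,\dots,f_t$. With probability tending to one, there is a state on a finite von Neumann algebra with $H_{\min}(A|E)\ge\eta n$ and $H(f_x(A)|E)\le cR\eta\,n+o(n)$ for every $x$. The same holds for unrestricted random matrices.
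\end{cor}

\begin{proof}
As above, we may assume $\eta\le1/2$ and $R\le1/(4L)$. Use (\ref{par}), and draw more matrices if $t<\lambda$. Let $h=\lceil\eta n\rceil$, and let $\cA_0$ be spanned by the first $n-h$ coordinates. For $u\ne0$, the functional $u\cdot f_x$ is uniformly distributed among the functionals on $\cA_0$. Hence Condition \ref{C2} fails with probability at most $t^\lambda2^{\lambda m-(n-h)}\to0$. Now apply Theorem \ref{th3}.
\end{proof}

\section{Conclusion}
Classical security alone guarantees the equivocation rate $R(\eta-\kappa)$ against a quantum attacker. In finite dimension, a second hash function turns a constant part of this into a secret key. Against attackers with a finite von Neumann algebra, the guarantee is optimal up to an absolute factor when $\eta\ge2\kappa$. So in that model the rate $\min\{R,\eta\}$ of universal$_2$ hashing is not a consequence of its classical security. The exact constant remains open, and so does the optimality of the order $R\eta$ for finite-dimensional attackers.

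\appendix
\section{Proofs of Theorems \ref{th1} and \ref{th2}}
Both proofs rest on a classical lemma: a few independent hash values confine the input to a short list.

\begin{lem}\label{L2}
Assume Condition \ref{C1}, and let $r\in\{r_0,2r_0\}$. To all sequences $\vec x$ of $r$ seeds and $\vec y$ of $r$ keys one can assign a set $\cL(\vec x,\vec y)\subset\cA$ of size at most $(r+1)2^k$ with the following property. For every $a$, if the seeds are independent copies of $\bX$ and $y_i=f_{x_i}(a)$, then
\[
\Pr\{a\notin\cL(\vec x,\vec y)\}\le
\begin{cases}2\epsilon r_0&(r=r_0),\\ (8\epsilon)^{r_0}&(r=2r_0).\end{cases}
\]
\end{lem}

\begin{proof}
For $S\subset\cA$, call $(x,y)$ heavy for $S$ if $|S\cap f_x^{-1}(y)|>|S|/(\epsilon2^m)$. For each $x$, at most a fraction $\epsilon$ of the values $y$ are heavy. Let $B(S)$ be the set of $a\in\cA$ for which $(\bX,f_{\bX}(a))$ is heavy for $S$ with probability above $2\epsilon$. Then $|B(S)|<2^k$, since otherwise the uniform distribution on $B(S)$ would violate Condition \ref{C1}.

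Put $S_0=\cA$ and $S_i=S_{i-1}\cap f_{x_i}^{-1}(y_i)$. Let $\cL$ be the union of $B(S_0),\dots,B(S_{r-1})$, together with $S_r$ if $|S_r|\le2^k$.

Fix $a$. Call round $i$ bad if $a\notin B(S_{i-1})$ and $(x_i,y_i)$ is heavy for $S_{i-1}$. Given the earlier seeds, this has probability at most $2\epsilon$. Suppose that $a\notin\cL$. Then every heavy round is bad. Also $|S_r|>2^k$, since $a\in S_r$. A round that is not heavy shrinks the set by a factor of at least $\epsilon2^m$, so there are fewer than $r_0$ such rounds. Hence more than $r-r_0$ rounds are bad. The union bound gives $2\epsilon r_0$ for $r=r_0$, and $\binom{2r_0}{r_0}(2\epsilon)^{r_0}\le(8\epsilon)^{r_0}$ for $r=2r_0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th1}]
Fix $r_0$ seeds, and let $\vec Y=(f_{x_i}(A))_i$. By (\ref{e1}), (\ref{e2}) and Fano's inequality for lists,
\[
H(A|E)\le\sum_{i=1}^{r_0}H(f_{x_i}(A)|E)+1+k+\log(r_0+1)+n\Pr\{A\notin\cL(\vec x,\vec Y)\}.
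\]
Average over the seeds, apply Lemma \ref{L2}, and divide by $r_0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th2}]
Let $p$ be the left hand side, and let $r=2r_0$. Put $\overline T_a=\rE_{\bX}T_{\bX,f_{\bX}(a)}$ and $K_{\vec x,\vec y}=T_{x_r,y_r}\cdots T_{x_1,y_1}$. Write $K_{\vec x,a}$ and $\cL(\vec x,a)$ when $y_i=f_{x_i}(a)$. By Jensen's inequality and the independence of the seeds,
\[
p^r\le\sum_a\tau(\rho_a\overline T_a^{\,r})=\rE_{\vec x}\sum_a\tau(\rho_aK_{\vec x,a}).
\]
The Cauchy--Schwarz inequality then gives
\begin{equation}
p^{2r}\le\rE_{\vec x}\sum_a\tau(\rho_aK_{\vec x,a}^*K_{\vec x,a}).\label{cs}
\end{equation}
Since $\|K_{\vec x,a}\|\le1$, the terms with $a\notin\cL(\vec x,a)$ contribute at most $(8\epsilon)^{r_0}$.

For the other terms, fix $\vec x$. Summing over $y_r,\dots,y_1$ in turn and using $T^2\le T$, we get $\sum_{\vec y}K_{\vec x,\vec y}^*K_{\vec x,\vec y}\le\ell^r$. Therefore
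\[
\sum_{a:\,a\in\cL(\vec x,a)}K_{\vec x,a}^*K_{\vec x,a}\le(r+1)2^k\ell^r .
\]
By the definition of $H_{\min}$, these terms contribute at most $(r+1)2^{k-h}\ell^r$ to (\ref{cs}). Thus
\[
p^{2r}\le(8\epsilon)^{r/2}+(r+1)2^{k-h}\ell^r .
\]
Taking $2r$-th roots and using $r+1\le2^r$ completes the proof.
\end{proof}

\section{Proof of Theorem \ref{th3}}
The plan is as follows. For each coset of $\cA_0$, Eve has a measurement that returns all the keys when $A$ lies in that coset. She has no information on the coset. However, the part of the measurement that returns a single key depends only on a short function of the coset.

Let $V_1,\dots,V_t$ be disjoint finite sets of vertices. Consider a hypergraph whose edges are sets $e=\{e_1,\dots,e_t\}$ with $e_x\in V_x$. Two distinct vertices are adjacent if some edge contains both. For $j\ge1$, call the hypergraph \emph{$j$-separated} if every vertex outside an edge $e$ is adjacent to at most $j$ vertices of $e$. In particular, distinct edges share at most $j$ vertices.

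\begin{lem}\label{L3}
There is an absolute constant $L\ge3$ with the following property. Take a $j$-separated hypergraph and a subspace $\cC\subset(\bF_2^m)^t$ such that every nonzero $u\in\cC^\perp$ has at least $Lj$ nonzero blocks. Choose an arbitrary coset $\cC_e$ of $\cC$ for each edge. Then some finite von Neumann algebra with $\tau(1)=1$ contains projective measurements $\{P_{e,y}\}_{y\in\cC_e}$ for the edges and $\{Q_{v,z}\}_{z\in\bF_2^m}$ for the vertices, such that
\begin{equation}
\tau(P_{e,y})=\frac1{|\cC|},\qquad\sum_{y\in\cC_e:\,y_x=z}P_{e,y}=Q_{e_x,z}.\label{marg}
\end{equation}
\end{lem}

Its proof uses the following known result.

\begin{prop}[{\cite[Theorem 1.6]{CMM}}]\label{P1}
Let a group $G$ act on a set $\mathbb Y$. For $Y\in\mathbb Y$, let $d_Y$ be a nonnegative symmetric function on pairs from $\mathbb Y\setminus\{Y\}$ that satisfies the triangle inequality, with $d_{gY}(gX,gZ)=d_Y(X,Z)$. Assume that for some $\theta$:
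\begin{enumerate}
\item[(i)] $\min\{d_Y(X,Z),d_Z(X,Y)\}\le\theta$ for distinct $X,Y,Z$;
\item[(ii)] for any $X,Z$, only finitely many $Y$ have $d_Y(X,Z)>\theta$.
\end{enumerate}
Then there is a constant $L$, depending only on these data, with the following property. Let $R_Y$ be subgroups of the stabilizers of the elements $Y$, such that $gR_Yg^{-1}=R_{gY}$ and $d_Y(Z,rZ)\ge L$ for all $Z\ne Y$ and $1\ne r\in R_Y$. Then the group generated by all the $R_Y$ is the free product of its subgroups $R_Y$, $Y\in{\cal O}$, for a suitable ${\cal O}\subset\mathbb Y$.
\end{prop}

\begin{proof}[Proof of Lemma \ref{L3}]
\emph{Step 1: the group.} To obtain an absolute constant, we treat all cases at once. Take the disjoint union of the countably many triples consisting of $m$, $j$ and a $j$-separated hypergraph. Write $j_e$ for the value of $j$ that belongs to the edge $e$. Give each vertex $v$ a copy $U_v$ of the corresponding group $\bF_2^m$. Let $G$ be the graph product, that is, the free product of the $U_v$ modulo commutation of $U_v$ and $U_{v'}$ for adjacent $v,v'$.

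We recall its normal form \cite{Green}. A syllable is a nonidentity element of some $U_v$. A word of syllables is reduced unless it has two syllables at the same vertex $v$ with only vertices adjacent to $v$ between them. Every element has a reduced word, unique up to swapping consecutive syllables at adjacent vertices. A syllable is initial (terminal) if it can be moved to the front (end). Distinct initial syllables have adjacent vertices.

For an edge $e$, the subgroup $W_e$ generated by the $U_v$, $v\in e$, is their direct product. Let $|w|$ be the number of syllables of $w\in W_e$. Every $g\in G$ is uniquely of the form $\pi_e(g)g'$, where $\pi_e(g)\in W_e$ and $g'$ has no initial syllable in $e$. Indeed, a shortest $g'\in W_eg$ has this property. For any such $g'$ and any $w\in W_e$, the word $wg'$ is reduced, and its initial syllables in $e$ are exactly those of $w$. In particular, $\pi_e(wg)=w\pi_e(g)$ for $w\in W_e$.

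Separation enters through the following fact.

\smallskip\noindent
$(*)$ \emph{If $g$ has no terminal syllable in $e$, $g'$ has no initial syllable in $e$, and $w\in W_e$ has $|w|>j_e$, then the concatenation $g\,w\,g'$ of reduced words is reduced.}

\smallskip\noindent
Indeed, $gw$ and $wg'$ are reduced. So a violating pair would consist of a terminal syllable of $g$ and a syllable of $g'$. Their vertex would lie outside $e$ and be adjacent to all vertices of $w$, which is impossible.

\emph{Step 2: the projections.} Let $\mathbb Y$ be the set of all cosets $gW_e$. Equip each with the Hamming distance $|g_1^{-1}g_2|$. For $Y=gW_e$, define
\[
\pi_Y(\xi)=g\,\pi_e(g^{-1}\xi)\quad(\xi\in G),\qquad
d_Y(X,Z)=\frac1{j_e}\,{\rm diam}\big(\pi_Y(X)\cup\pi_Y(Z)\big).
\]
These do not depend on the representative $g$. Symmetry, the triangle inequality and invariance are immediate. We check (i) and (ii) with $\theta=5$.

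Let $Y\ne Z$. After a translation, $Y=W_e$ and $Z=gW_{e'}$ with $g$ shortest in $W_egW_{e'}$. Then $g$ has no initial syllable in $e$ and no terminal syllable in $e'$. If $g=1$, then $e\ne e'$. Write any $\xi\in G$ as $gwg'$, where $w=\pi_{e'}(g^{-1}\xi)$. We claim that
\begin{equation}
g'=1\ \text{ or }\ |w|>j_{e'}\quad\Longrightarrow\quad|\pi_e(\xi)|\le j_e.\label{alt}
\end{equation}
In both cases the word $gwg'$ is reduced. If $g=g'=1$, the vertices of $\pi_e(\xi)$ lie in $e\cap e'$, and (\ref{alt}) follows. Otherwise $\xi$ has an initial syllable at a vertex $v\notin e$. For $g\ne1$, take the first syllable of $g$. For $g=1$, take a syllable of $w$ outside $e$, which exists because $|w|>j_{e'}\ge|e\cap e'|$. All vertices of $\pi_e(\xi)$ are adjacent to $v$, so separation proves (\ref{alt}).

The case $g'=1$ shows that $\pi_Y(Z)$ lies within distance $j_e$ of $1$. By symmetry, $\pi_Z(Y)$ lies within distance $j_{e'}$ of $g$. In particular, the projection to $Y$ of any other coset has diameter at most $2j_e$. Now take $\xi$ in a third coset $X$. By (\ref{alt}), either $\pi_Z(\xi)$ is within $j_{e'}$ of $g$, or $\pi_Y(\xi)$ is within $j_e$ of $1$. Hence $d_Z(X,Y)\le4$ or $d_Y(X,Z)\le4$. This proves (i).

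For (ii), fix $\xi\in X$ and $\zeta\in Z$. Suppose that $d_Y(X,Z)>5$, and write $Y=gW_e$ with $g=\pi_Y(\xi)$. Then $g^{-1}\zeta=wg'$ with $w=\pi_e(g^{-1}\zeta)$ and $|w|>j_e$. By $(*)$, the word $(\xi^{-1}g)\,w\,g'$ is a reduced word for $\xi^{-1}\zeta$. There are only finitely many reduced words for this element, and hence finitely many choices of $g$ and $w$. Finally, $w$ determines $e$ because $|w|>j_e$. This proves (ii).

Let $L\ge3$ be a constant given by Proposition \ref{P1} for these data. It is absolute, because $G$ and $\mathbb Y$ were fixed once and for all.

\emph{Step 3: a character.} Now fix the hypergraph and the code in the statement. For an edge $e$ of this hypergraph and $u\in(\bF_2^m)^t$, let $u_e\in W_e$ be the corresponding element. For $Y=gW_e$, define
\[
R_Y=\{gu_eg^{-1}\mid u\in\cC^\perp\},\qquad\chi_Y(gu_eg^{-1})=(-1)^{u\cdot y}\quad(y\in\cC_e).
\]
These depend neither on $g$, since $W_e$ is abelian, nor on $y$. For the edges of all other hypergraphs put $R_Y=\{1\}$. An element $r=gu_eg^{-1}\ne1$ moves each point of $Y$ by at least $Lj$, and $\pi_Y(rZ)=r\pi_Y(Z)$. Hence $d_Y(Z,rZ)\ge L$ for $Z\ne Y$. By Proposition \ref{P1}, the normal subgroup $N$ generated by the $R_Y$ is the free product of the $R_Y$ with $Y\in{\cal O}$.

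Since $d_Y(Z,Z)\le2<L$, a nontrivial element of $R_Y$ fixes no $Z\ne Y$. So $R_Y\cap R_Z=\{1\}$. Every finite subgroup of a free product lies in a conjugate of a factor. This has two consequences. First, every $Y$ with $R_Y\ne\{1\}$ lies in $N{\cal O}$. Second, $N\cap W_e=R_{W_e}$ for each edge of our hypergraph. (If $\cC^\perp=0$, this holds because $N=\{1\}$.)

By the universal property of free products, the $\chi_Y$ with $Y\in{\cal O}$ extend to a homomorphism $\chi:N\to\{\pm1\}$. It is invariant under conjugation by $N$, so by the first consequence it agrees with every $\chi_Y$. The family $\{\chi_Y\}$ is compatible with conjugation by $G$. Hence $\chi(grg^{-1})=\chi(r)$ for all $g\in G$ and $r\in N$.

\emph{Step 4: the algebra.} Extend $\chi$ to $G$ by zero outside $N$. The result is positive definite, being the extension by zero of a character of a subgroup, and it is invariant under conjugation. The GNS construction gives a unitary representation $\phi$ of $G$. The von Neumann algebra that it generates has a faithful normal tracial state with $\tau(\phi(g))=\chi(g)$. Define the spectral projections
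\[
P_{e,y}=2^{-mt}\sum_{u\in(\bF_2^m)^t}(-1)^{u\cdot y}\phi(u_e),\qquad
Q_{v,z}=2^{-m}\sum_{u\in U_v}(-1)^{u\cdot z}\phi(u).
\]
Fix $y_0\in\cC_e$. Since $N\cap W_e=R_{W_e}$,
\[
\tau(P_{e,y})=2^{-mt}\sum_{u\in\cC^\perp}(-1)^{u\cdot(y+y_0)} .
\]
This equals $1/|\cC|$ for $y\in\cC_e$ and zero otherwise. By faithfulness, $P_{e,y}=0$ for $y\notin\cC_e$. Summing over the blocks of $y$ other than $y_x$ gives (\ref{marg}).
\end{proof}

The second lemma supplies separated hypergraphs with many edges and few vertices.

\begin{lem}\label{L4}
Let $2\le C\le t\le q$, where $q$ is a prime power. There is a $(C-1)$-separated hypergraph with $|V_x|=q^C$ and $q^{C(C+1)/2}$ edges.
\end{lem}

\begin{proof}
Choose distinct $\alpha_1,\dots,\alpha_t\in\bF_q$, and put $p_x=(1,\alpha_x,\dots,\alpha_x^{C-1})$. Any $C$ of these vectors form a basis. Let $V_x=\{x\}\times\bF_q^C$. Each symmetric $C\times C$ matrix $B$ gives an edge $\{(x,Bp_x)\}_x$, and these edges are distinct.

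Let $v\ne Bp_x$, and suppose that $(x,v)$ is adjacent to $(x',Bp_{x'})$. Then some symmetric $B'$ has $B'p_x=v$ and $B'p_{x'}=Bp_{x'}$. Hence
\[
p_{x'}\cdot v=p_x\cdot B'p_{x'}=p_x\cdot Bp_{x'}=p_{x'}\cdot Bp_x .
\]
So $p_{x'}$ is orthogonal to the nonzero vector $v-Bp_x$. This holds for at most $C-1$ indices $x'$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th3}]
Let $f=(f_1,\dots,f_t)$ and $\cC=f(\cA_0)$. By Condition \ref{C2}, every nonzero element of $\cC^\perp$ has more than $\lambda\ge L(C-1)$ nonzero blocks. Also $t\ge\lambda\ge C$. Choose $q$ with
\[
\log q=\max\Big\{\lceil\log t\rceil,\ \Big\lceil\frac{2h}{C(C+1)}\Big\rceil\Big\}.
\]
The hypergraph of Lemma \ref{L4} has at least $2^h$ edges. Keep exactly $2^h$ of them, which preserves separation, and match them with the cosets of $\cA_0$. Let $e(a)$ be the edge of the coset of $a$. Apply Lemma \ref{L3} with $\cC_{e(a)}=f(a)+\cC$, and define
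\begin{equation}
\rho_a=2^{-n}|\cC|\,P_{e(a),f(a)} .\label{state}
\end{equation}
Then $\tau(\rho_a)=2^{-n}$, so $A$ is uniform. Since $|\cC|\le|\cA_0|=2^{n-h}$, we have $\rho_a\le2^{-h}\cdot1$. As $\tau(1)=1$, this gives $H_{\min}(A|E)\ge h$.

Fix $x$, and let $V=e(A)_x$. This function of $A$ has $C\log q$ bits. Within a coset of $\cA_0$, each value of $f$ is taken $|\cA_0|/|\cC|$ times. So by (\ref{marg}), the state of $(V,f_x(A))$ and $E$ has the components
\[
\sum_{e:\,e_x=v}2^{-h}\sum_{y\in\cC_e:\,y_x=z}P_{e,y}=\Pr\{V=v\}\,Q_{v,z}.
\]
Given $V=v$, the measurement $\{Q_{v,z}\}_z$ therefore returns $f_x(A)$ with certainty. Moreover $\rho^E=1$, and (\ref{e1}) yields
\[
H(f_x(A)|E)\le H(V,f_x(A)|E)=H(V)\le C\log q\le\frac{2h}{C+1}+C\log(2t).\qedhere
\]
\end{proof}

\end{document}
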